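# A Convexity Dichotomy for Generating Linear Prime Implicates over Boundedly Many Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prime implicates of a formula modulo a theory describe the weakest hypotheses that refute it. We determine when they can be listed efficiently, in the case where the abducible literals are linear literals over a fixed number $d$ of terms and the theory is a Nelson–Oppen combination with linear real arithmetic. If the theory is convex, then after polynomially many calls to a black-box solver, the prime implicates of any quantifier-free formula can be listed in incremental polynomial time. If it is not convex, then for some $d$ there is no output-polynomial algorithm unless P = NP, even with free solver calls on linear formulas over the $d$ terms. The same lower bound holds for linear integer arithmetic with five constants.

## 1 Introduction

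We study whether prime implicates modulo a theory can be generated on the fly, with a guarantee on the running time. An implicate of a formula $S$ is a clause entailed by $S$, and its negation is a set of hypotheses that refutes $S$. These hypotheses are drawn from a given set of *abducible* literals. When $S$ encodes the failure of a specification, the prime implicates give the weakest preconditions that can be written as conjunctions of abducible literals.

For instance, let a routine return some value $y$ with $f(a)\le y\le f(b)$, where $f$ is uninterpreted, and let its postcondition be $y\le 1$. Failure is expressed by $f(a)\le y\wedge y\le f(b)\wedge y>1$. Take the abducible literals
$$a=b,\qquad f(a)\le 1,\qquad f(b)\le 0,\qquad f(b)\le 1,\qquad f(b)<f(a).$$
Four inclusion-minimal sets of hypotheses exclude failure, but only $\{f(b)\le 1\}$ and $\{f(b)<f(a)\}$ yield prime implicates. The other two, $\{f(b)\le 0\}$ and $\{a=b,\ f(a)\le 1\}$, entail $f(b)\le 1$.

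The difference can be exponential even with two constants. Let $S$ state that $(x,y)$ is one of the points $(c,c^2)$ with $1\le c\le k$. For each $c$, make $y-2cx+c^2\ge \frac12$ and $y-2cx+c^2\ge 1$ abducible. There are $2^k$ inclusion-minimal sets of hypotheses and only one prime implicate.

Echenim, Peltier and Sellami [6] gave a generic procedure that generates implicates with an SMT solver as a black box, and then deletes those that are redundant modulo the theory. They switched this filter off in their experiments in order to obtain implicates on the fly. They also pointed out that the clauses obtained may be redundant with respect to clauses that were never generated. This raises the question of whether one can output only prime implicates, at a cost governed by their number.

We answer this question when the $n$ abducible literals are linear equations, disequations and inequalities over a bounded number $d$ of terms. This is the situation when a precondition is sought over a few parameters. In the first example the terms are $a$, $b$, $f(a)$ and $f(b)$. The quantifier-free formula $S$ is unrestricted and may contain any number of other symbols. The results are as follows.

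- **Convex theories.** Consider a convex Nelson–Oppen combination with linear real arithmetic, such as the one with uninterpreted functions. After at most $(3n+1)(2n+1)^d$ solver calls, the prime implicates can be listed with no further call. Once $N$ of them are known, the next is found, or the list is recognized as complete, in time $(N+n+1)^{O(d^4)}$ (Theorem 16).
- **Non-convex theories.** For every non-convex combination, such as the one with arrays, there is a $d$ for which no output-polynomial algorithm exists unless P = NP. This holds even when solver calls on linear formulas over the $d$ terms are free. It also holds for linear integer arithmetic with $d=5$ (Theorems 20 and 21).
- **Number of calls.** At most $(2n+1)^d$ of our calls involve $S$. For deterministic black-box algorithms this is optimal in the worst case, up to a factor depending on $d$ (Proposition 22).

The main ingredient is a consensus theorem. If a list of prime implicates is incomplete, then an implicate that none of them entails can be assembled from at most $2(d+1)^3$ pieces, taken from an explicit family of polynomial size. The implicates themselves may be arbitrarily long.

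**Related work.** Implicates and abductive explanations modulo theories have been computed by superposition [7], black-box decomposition [6], quantifier elimination [5] and syntax-guided synthesis [15]. To our knowledge, none of these methods comes with an output-sensitive bound. In propositional logic, Quine's consensus theorem [14] leads to such a bound for Horn formulas [2].

Inclusion-minimal sets of hypotheses are related to minimal transversals of hypergraphs. These can be listed in incremental polynomial time for half-spaces in fixed dimension [8], and more generally for bounded VC-dimension [11]. The second example above shows why these results do not give prime implicates. We do borrow one idea from this area: a new solution is built from a few known ones, each deprived of an element. It goes back to the subtransversal criterion of [3] and is also used in [11]. Modulo a theory, one hypothesis can make many literals true at once, and most of our proof deals with this. Conte et al. [4] list maximal obstacle-free convex hulls in the plane, with prescribed vertices rather than prescribed half-spaces.

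Babin and Kuznetsov [1] showed that the minimal closed hypotheses of an arbitrary table cannot be listed in output-polynomial time unless P = NP. Our lower bound is in the same spirit, but realizes a hard table with a fixed number of terms. Convexity is the classical condition under which the Nelson–Oppen method needs no case splitting [12, 13].

Section 2 introduces the notation and the geometric form of convexity. Section 3 develops the algorithm, Section 4 proves the lower bounds and the dichotomy, and Section 5 concludes.

## 2 Preliminary notions

A theory $\mathcal T$ is viewed as a class of structures in which arithmetic has its usual meaning. We assume an unlimited supply of uninterpreted constants, and a solver that decides the $\mathcal T$-satisfiability of ground formulas.

Let $t=(t_1,\dots,t_d)$ be a tuple of ground terms with values in $\mathbb R$, where $d\ge1$. A *linear literal* $a$ over $t$ has the shape $\ell_a(t)\bowtie 0$, where $\ell_a$ is an affine form with rational coefficients. It is *closed* if $\bowtie$ is $\ge$ or $=$, and *open* if $\bowtie$ is $>$ or $\ne$. A *linear formula* is a Boolean combination of linear literals.

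The input consists of a ground formula $S$ and a set $\mathcal A$ of $n\ge1$ linear literals over $t$. We write $X\subseteq\mathbb R^d$ for the set of values of $t$ in the models of $\mathcal T$.

For $M\subseteq\mathcal A$, let $\overline M$ be the disjunction of the negations of the literals in $M$. Following [6], $\overline M$ is a *$(\mathcal T,\mathcal A)$-implicate* if $S\models_{\mathcal T}\overline M$. It is *prime* if every $(\mathcal T,\mathcal A)$-implicate that entails it is equivalent to it. The task is to list the non-tautological prime implicates, one for each equivalence class.

An algorithm is *output-polynomial* if its total time is polynomial in the sizes of its input and output. It runs in *incremental polynomial time* if, after $N$ outputs, it produces the next one or stops within time polynomial in $N$ and the input size. A solver call counts as one step.

**Definition 1.** The *region* $[M]$ of a set $M\subseteq\mathcal A$ is the set of points of $X$ that satisfy $M$. A point of $X$ is *bad* if it is the value of $t$ in some model of $\mathcal T$ and $S$. The set $M$ is an *explanation* if $[M]$ is nonempty and contains no bad point. An explanation is *prime* if its region is inclusion-maximal among the regions of explanations.

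**Proposition 2.** *The clause $\overline M$ is a non-tautological prime implicate iff $M$ is a prime explanation. Two such clauses are equivalent iff the corresponding regions are equal.*

*Proof.* The clause $\overline M$ is an implicate iff $[M]$ has no bad point, and it is a tautology iff $[M]=\emptyset$. Moreover, $\overline{M'}\models_{\mathcal T}\overline M$ iff $[M]\subseteq[M']$. ∎

A *flat* is an affine subspace of $\mathbb R^d$, possibly empty. A set $Z$ *spans* the flat $\operatorname{aff}Z$. A point $x$ of a flat $Y$ is *generic in $Y$* if every form $\ell_a$, with $a\in\mathcal A$, that vanishes at $x$ vanishes on all of $Y$. Generic points form a dense open subset of $Y$.

We use two standard facts. A convex subset of a nonempty flat $Y$ spans $Y$ iff it has nonempty interior in $Y$. By Helly's theorem, a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

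**Definition 3.** The set $X$ is *segment-dense* if, for all $p,p'\in X$, the set $X\cap[p,p']$ is dense in the segment $[p,p']$. A *gap* is a pair of distinct rational points of $X$ with no point of $X$ strictly between them.

**Proposition 4.** *Assume that $X$ is segment-dense. Let $M\subseteq\mathcal A$, let $Y$ be a flat, and suppose that $Z=[M]\cap Y$ is nonempty. Then the points of $Z$ that are generic in $\operatorname{aff}Z$ and lie in the relative interior of $\operatorname{conv}Z$ are dense in $\operatorname{conv}Z$.*

*Proof.* A linear literal that holds at both ends of a segment fails at no more than one of its points. Hence $Z$ is segment-dense. Its closure is therefore convex, so $Z$ is dense in $\operatorname{conv}Z$. The generic points of the relative interior of $\operatorname{conv}Z$ form a set that is open in $\operatorname{aff}Z$ and dense in $\operatorname{conv}Z$. The intersection of this set with $Z$ is still dense. ∎

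We call $\mathcal T$ a *combination* if it combines linear real arithmetic with a first-order theory $\mathcal T_0$ that is stably infinite on the sort of reals. The signature of $\mathcal T_0$ must be countable and share only this sort and equality with arithmetic. A combination is *convex* if, whenever a finite set of linear literals over arbitrary ground terms entails a finite nonempty disjunction of linear equations, it entails one of them.

**Proposition 5.** *Let $\mathcal T$ be a combination. For every tuple $t$, the set $X$ is defined by a Boolean combination of rational linear equations. If $\mathcal T$ is convex, then $X$ is segment-dense for every $t$. Otherwise, $X$ has a gap for some $t$.*

*Proof.* The first claim is the usual Nelson–Oppen argument [12]. Purify $t$ into linear equations and $\mathcal T_0$-equations. An assignment of reals to the real variables extends to a model iff it satisfies the linear equations and its pattern of equalities is consistent with the $\mathcal T_0$-part. Here stable infiniteness and the Löwenheim–Skolem theorem provide a $\mathcal T_0$-model whose real sort has the cardinality of $\mathbb R$. Thus $X$ is a projection of a Boolean combination of linear equations. By quantifier elimination in infinite vector spaces, it is itself such a combination.

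Suppose that $X$ is not dense in $[p,p']$, where $p,p'\in X$. Let $E(x)$ be the set of equations in the definition of $X$ that hold at $x$. This set determines whether $x\in X$. All but finitely many points of the segment satisfy $E(x)=E(p)\cap E(p')$, so points with this pattern are outside $X$. Replace $p$ and $p'$ by rational points with the same patterns. The new segment meets $X$ in finitely many points, all of them rational, and two consecutive ones form a gap.

If $p,p'$ is a gap and $p_j\ne p'_j$, then the literals describing $[p,p']$ entail $t_j=p_j\vee t_j=p'_j$ but neither disjunct. So $\mathcal T$ is not convex.

Finally, suppose that $X$ is segment-dense for every $t$, and let a satisfiable set $M$ entail a disjunction of equations. Apply Proposition 4 with $\mathcal A$ consisting of $M$ and these equations. A point of $[M]$ that is generic in $\operatorname{aff}[M]$ satisfies one of the equations, which then holds on all of $[M]$. So $\mathcal T$ is convex. ∎

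**Example 6.** The combination with uninterpreted functions is convex. If $t$ contains all its subterms, then $X$ is defined by linear equations and by congruence constraints, which are Horn clauses over equations. Such a clause, if true at both ends of a segment, fails at no more than one of its points. Segment-density is also preserved by projection.

The combination with arrays is not convex. For $t=(\mathrm{read}(\mathrm{write}(a,i,v),j),\ v,\ \mathrm{read}(a,j))$, the points $(0,0,1)$ and $(1,0,1)$ form a gap.

## 3 On the generation of prime implicates in convex theories

### 3.1 Tabulating the formula

The *sign vector* of a point $x$ is $(\operatorname{sign}\ell_a(x))_{a\in\mathcal A}$. The *table* lists the sign vectors of the points of $X$ and marks those of bad points. Let $m$ be its number of rows.

**Proposition 7.** *We have $m\le(2n+1)^d$. The table can be computed with at most $(3n+1)m$ solver calls, of which $m$ involve $S$.*

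*Proof.* The maximal number $\varphi(n,d)$ of sign vectors of $n$ forms on $\mathbb R^d$ satisfies $\varphi(n,d)\le\varphi(n-1,d)+2\varphi(n-1,d-1)$, which gives the bound. Extend the satisfiable partial sign vectors one form at a time, using at most $3m$ calls for each form. Then test each complete sign vector together with $S$. ∎

The table determines whether a set is an explanation and whether one region contains another. It also determines the sets
$$\mathrm{val}(x)=\{a\in\mathcal A\mid a\text{ holds at }x\},\qquad \mathrm{tight}(x)=\{a\in\mathcal A\mid a\text{ is closed and }\ell_a(x)=0\}$$
for $x\in X$. The solver is not needed again.

**Proposition 8.** *Given an explanation $M$, a prime explanation $Q$ with $[M]\subseteq[Q]$ can be computed from the table in time polynomial in $n$ and $m$.*

*Proof.* Let $\widehat M$ be the set of abducible literals that hold on $[M]$. While some $x\in X\setminus[M]$ makes $\widehat M\cap\mathrm{val}(x)$ an explanation, replace $M$ by this set. The region grows and $\widehat M$ strictly shrinks, so there are at most $n$ rounds.

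Suppose that an explanation $M'$ satisfies $[M]\subsetneq[M']$. Then $M'\subseteq\widehat M\cap\mathrm{val}(x)$ for any $x\in[M']\setminus[M]$, so another round is possible. The final set is therefore prime. ∎

### 3.2 Restricting the set of candidate explanations

In the rest of Section 3, $X$ is segment-dense. Let $\mathcal Q$ be a set of $N$ explanations, those found so far. A set $M\subseteq\mathcal A$ is *new* if $[M]\neq\emptyset$ and $[M]\not\subseteq[Q]$ for all $Q\in\mathcal Q$. Every subset of a new set is new.

For a flat $L$, let $\mathcal A_L=\bigcap_{x\in L}\mathrm{tight}(x)$, with $\mathcal A_\emptyset=\mathcal A$. The same set is obtained by intersecting over any set of points that spans $L$. Every literal of $\mathcal A_L$ holds on $L$.

**Definition 9.** A *piece* is a set of one of the following kinds:

1. $\{a\}$, where $a\in\mathcal A$;
2. $Q\cap\mathrm{val}(x)$, where $Q\in\mathcal Q$ and $x\in X$;
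3. $\mathcal A_L\cap\mathrm{val}(x)\cap\mathrm{val}(x')$, where $x,x'\in X$ and $L$ is a possibly empty flat spanned by points of $X$.

**Proposition 10.** *There are at most $n+Nm+((n+1)^d+1)m^2$ pieces. They can be computed from the table and $\mathcal Q$ in time polynomial in this bound.*

*Proof.* Let $L\ne\emptyset$, and let $V\supseteq L$ be the flat of common zeros of the forms occurring in $\mathcal A_L$. Then $\mathcal A_L=\mathcal A_V$, and $V$ is defined by at most $d$ of these forms. Hence there are at most $(n+1)^d$ such sets $\mathcal A_L$. Those needed in Definition 9 are obtained by closing the family $\{\mathrm{tight}(x)\mid x\in X\}$ under intersection. ∎

We will show that if a new explanation exists, then some union of few pieces is one. The proof starts from an arbitrary new explanation and gradually replaces its literals by pieces. The next definition describes an intermediate state.

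**Definition 11.** A set $M$ *clears* a flat $Y$ if $[M]\cap Y$ has no bad point. A *configuration* is a tuple $(Y,L,O,U)$ such that:

- $Y$ is a flat, and $L$ is a possibly empty flat spanned by points of $X$;
- $O\subseteq\mathcal A$ and $U\subseteq\mathcal A_L$;
- $O\cup U$ is new and clears $Y$.

A *replacement* is a set $K\subseteq\mathcal A$ such that $O\cup K$ is new and clears $Y$. A *reduction* consists of a union $K_1$ of at most $d+1$ pieces and a flat $Y'\subsetneq Y$, such that $O\cup U\cup K_1$ is new and every bad point of $[K_1]\cap Y$ lies in $Y'$.

Intuitively, $O$ is kept and $U$ remains to be replaced. Progress is made by shrinking $Y$, where bad points still have to be excluded, or by enlarging $L$, on which the forms of $U$ vanish.

In the next three lemmas we fix a configuration with $Y\ne\emptyset$ and write $R=[O\cup U]$.

**Lemma 12.** *If $R\cap Y$ does not span $Y$, then there is a reduction.*

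*Proof.* It suffices to find $K_1\subseteq O\cup U$ with at most $d+1$ literals such that $[K_1]\cap Y$ does not span $Y$.

If $X\cap Y$ does not span $Y$, take $K_1=\emptyset$. If $O\cup U$ contains a literal that is false on all of $Y$, or an equation whose form is not constant on $Y$, take this literal alone.

Otherwise, let $\Omega$ be the interior of $\operatorname{conv}(X\cap Y)$ in $Y$. Consider $\Omega$ together with the open half-spaces $\{\ell_a>0\}$ of $Y$, where $a$ ranges over the inequalities of $O\cup U$ whose form is not constant on $Y$. All other literals of $O\cup U$ hold at every generic point of $Y$.

Suppose that these open sets have a common point. By Proposition 4, the points of $X$ that are generic in $Y$ are dense in their intersection. These points lie in $R$, so $R\cap Y$ spans $Y$, a contradiction.

By Helly's theorem, at most $d+1$ of the half-spaces therefore have no common point in $\Omega$. Let $K_1$ be the corresponding set of literals. Then $[K_1]\cap Y$ lies in the intersection of $\operatorname{conv}(X\cap Y)$ with the corresponding closed half-spaces. This is a convex set with empty interior in $Y$. ∎

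Now assume that $R\cap Y$ spans $Y$. We introduce notation for the two remaining cases.

Let $\Lambda=\operatorname{aff}R$, so that $Y\subseteq\Lambda$, and let $\Omega$ be the interior of $\operatorname{conv}(X\cap\Lambda)$ in $\Lambda$. For $M\supseteq O\cup U$, let $M^\circ$ be the set of points of $[M]\cap\Omega$ that are generic in $\Lambda$. Put $R^\circ=(O\cup U)^\circ$. By Proposition 4, $R^\circ$ is dense in $R$.

Choose a point $y\in R\cap Y$, and define
$$\mathcal A'=\{a\in\mathcal A\mid a\text{ holds on }\{y\}\cup(R\cap L)\},\qquad \mathcal Q'=\{Q\in\mathcal Q\mid Q\subseteq\mathcal A'\}.$$
We have $O\cup U\subseteq\mathcal A'$. The region of any subset of $\mathcal A'$ contains $\{y\}\cup(R\cap L)$, whereas the region of a member of $\mathcal Q\setminus\mathcal Q'$ does not. Hence:
$$M\subseteq\mathcal A'\text{ is new}\quad\text{iff}\quad [M]\not\subseteq[Q]\text{ for all }Q\in\mathcal Q'.\tag{1}$$

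The first case is the one where $R$ escapes from each region of $\mathcal Q'$ at a generic point.

**Lemma 13.** *Assume that $R\cap Y$ spans $Y$ and that $R^\circ\not\subseteq[Q]$ for all $Q\in\mathcal Q'$. Then there is a reduction, or a replacement consisting of one piece.*

*Proof.* Choose an inclusion-maximal $M$ such that $O\cup U\subseteq M\subseteq\mathcal A'$, $M^\circ\ne\emptyset$, and $M^\circ\not\subseteq[Q]$ for all $Q\in\mathcal Q'$. By (1), $M$ is new.

Let $M^+$ be the set of inequalities of $M$ whose form is not constant on $\Lambda$, and let
$$P=\Omega\cap\bigcap_{a\in M^+}\{\ell_a>0\}.$$
Any literal other than such an inequality has the same truth value at all generic points of $\Lambda$. So $M^\circ$ consists of the points of $X\cap P$ that are generic in $\Lambda$. By Proposition 4, it is dense in the open convex set $P$.

For $a\in\mathcal A'\setminus M$, let $\mathrm{cap}(a)$ be the set of points of $M^\circ$ at which $a$ fails. It is nonempty by the maximality of $M$. Call $a$ *splitting* if $\mathrm{cap}(a)\neq M^\circ$. A splitting literal is an inequality whose form takes both signs on $P$. Let $B$ be the set of splitting literals whose cap is inclusion-minimal.

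*A piece for each $b\in B$.* By the maximality of $M$, the nonempty set $M^\circ\setminus\mathrm{cap}(b)$ lies in $[Q_b]$ for some $Q_b\in\mathcal Q'$. Let $q\in Q_b\setminus M$. Then $\mathrm{cap}(q)\subseteq\mathrm{cap}(b)$, so $q$ is splitting and the two caps are equal. Thus $\ell_q$ and $\ell_b$ have the same sign on a dense subset of $P$. By continuity, $\ell_q$ vanishes on $P\cap\{\ell_b=0\}$. It follows that, on $\Lambda$, the form $\ell_q$ is a positive multiple of $\ell_b$.

Put $K_b=Q_b\cap M$. It equals $Q_b\cap\mathrm{val}(x)$ for any $x\in\mathrm{cap}(b)$, so it is a piece. Since $Q_b$ is an explanation, a bad point of $[K_b]$ violates some $q\in Q_b\setminus M$. Consequently,
$$\ell_b(z)\le0\quad\text{for every bad point }z\in[K_b]\cap Y.\tag{2}$$

Suppose that some $\ell_b$ vanishes on $Y$. Then every $q\in Q_b\setminus M$ has the same truth value throughout $Y$, and it is true at $y$. So $K_b$ clears $Y$, and $(K_b,\emptyset)$ is a reduction. We may thus assume that no $\ell_b$ with $b\in B$ vanishes identically on $Y$.

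*Case 1: the set $P\cap\bigcap_{b\in B}\{\ell_b<0\}$ is nonempty.* This set is open, so it contains a point $g\in M^\circ$. Every $a\in\mathcal A'\setminus M$ fails at $g$, because its cap is $M^\circ$ or contains the cap of a member of $B$. Hence $\mathcal A'\cap\mathrm{val}(g)\subseteq M$.

Consider the piece $K=\mathcal A_L\cap\mathrm{val}(y)\cap\mathrm{val}(g)$. It contains $U$, because $y,g\in R$. Its literals hold on $L$ and at $y$, so $K\subseteq\mathcal A'\cap\mathrm{val}(g)\subseteq M$. Therefore $O\cup U\subseteq O\cup K\subseteq M$, and $K$ is a replacement.

*Case 2: this set is empty.* By Helly's theorem, there are $M_0\subseteq M^+$ and $B_0\subseteq B$ with $|M_0|+|B_0|\le d+1$ such that
$$\Omega\cap\bigcap_{a\in M_0}\{\ell_a>0\}\cap\bigcap_{b\in B_0}\{\ell_b<0\}=\emptyset.\tag{3}$$
Let $K_1=M_0\cup\bigcup_{b\in B_0}K_b$. Since $K_1\subseteq M$, the set $O\cup U\cup K_1$ is new. By (2), the bad points of $[K_1]\cap Y$ lie in the convex set
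$$D=Y\cap\operatorname{conv}(X\cap\Lambda)\cap\bigcap_{a\in M_0}\{\ell_a\ge0\}\cap\bigcap_{b\in B_0}\{\ell_b\le0\}.$$
Suppose that $D$ spans $Y$. Since no $\ell_b$ vanishes identically on $Y$, some point of $D$ satisfies $\ell_b<0$ for all $b\in B_0$. Moving it slightly towards a point of $P$ gives a point of the set in (3), a contradiction. So $(K_1,\operatorname{aff}D)$ is a reduction. ∎

In the second case, $R$ escapes from some known region only along a set of lower dimension. Many open literals with different hyperplanes may then remove exactly the same points from $R$, and the previous argument fails. We show instead that the literals of $U$ whose hyperplanes contain these points do almost all of the work.

**Lemma 14.** *Assume that $R\cap Y$ spans $Y$ and that $R^\circ\subseteq[Q]$ for some $Q\in\mathcal Q'$. Then there are a piece $K_1$, a set $U_1\subseteq U$ and a flat $\Gamma$ spanned by points of $X$ such that:*

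1. *$O\cup U\cup K_1$ is new;*
2. *$U_1\subseteq\mathcal A_{\operatorname{aff}(L\cup\Gamma)}$;*
3. *$Y\not\subseteq\Gamma$ and $\Gamma\not\subseteq L$;*
4. *every bad point of $[O\cup K_1\cup U_1]$ lies in $\Gamma$.*

*Proof.* Let $\mathcal D$ be the set of literals of $\mathcal A'$ that hold on $R^\circ$. Since $R^\circ$ is dense in $R$, a closed literal of $\mathcal D$ holds on all of $R$. An open literal of $\mathcal D$ fails at a point of $R$ iff its form vanishes there.

By hypothesis, $\mathcal D$ is not new. Choose an inclusion-maximal new set $M$ with $O\cup U\subseteq M\subseteq\mathcal D$. For $a\in\mathcal D\setminus M$, let $C_a$ be the set of points of $[M]$ at which $a$ fails. By maximality $C_a\neq\emptyset$, so $a$ is open and $C_a=[M]\cap\{\ell_a=0\}$. Choose $b\in\mathcal D\setminus M$ such that $C=C_b$ is inclusion-minimal.

The set $M\cup\{b\}$ is not new. By (1), we have $[M]\setminus C\subseteq[Q]$ for some $Q\in\mathcal Q'$. Since $R^\circ\subseteq[M]\setminus C$, we get $Q\subseteq\mathcal D$. Every $q\in Q\setminus M$ satisfies $C_q\subseteq C$, and hence $C_q=C$.

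Let $\Gamma=\operatorname{aff}C$. By Proposition 4, there is a point $g\in C$ that is generic in $\Gamma$. Define
$$K_1=Q\cap\mathrm{val}(g)=Q\cap M,\qquad U_1=U\cap\mathrm{tight}(g).$$

Item 1 holds because $K_1\subseteq M$. Item 2 holds because $U\subseteq\mathcal A_L$ and every form that vanishes at $g$ vanishes on $\Gamma$.

For Item 3, the open literal $b$ holds at $y$ while $\ell_b$ vanishes on $\Gamma$, so $y\notin\Gamma$. Also, $b$ holds on $R\cap L$ and fails at $g\in R$, so $g\notin L$.

For Item 4, let $z$ be a bad point of $[O\cup K_1\cup U_1]$. We may assume that $z\ne g$. Since $Q$ is an explanation, $z$ violates some $q\in Q\setminus M$. By segment-density, we can choose $x\in X$ on the segment $[g,z]$, distinct from $g$ and as close to $g$ as we wish. We check three facts.

- *The literal $q$ fails at $x$.* It fails at $g$ and at $z$, and the set where an open literal fails is convex.
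- *The point $x$ lies in $R$.* Let $a\in O\cup U$, so that $a$ holds at $g$. If $\ell_a(g)\ne0$, then $a$ holds near $g$. Otherwise $a$ is closed and belongs to $O\cup U_1$. It then holds at $z$, and hence on the whole segment.
- *The point $x$ lies in $[M]$.* The closed literals of $M$ hold on $R$. The open ones hold at $g$, and hence near $g$.

Thus $x\in C_q=C$. The flat $\Gamma$ contains the distinct points $g$ and $x$, so it contains $z$. ∎

Lemma 14 leads to two subproblems. To keep their total cost polynomial in $d$, we use a quantity that is shared between them. Write $\operatorname{rk}Z=1+\dim\operatorname{aff}Z$, with $\operatorname{rk}\emptyset=0$, and let
$$e(Y,L)=\operatorname{rk}(Y\cup L)-\operatorname{rk}L,\qquad h(Y,L)=\operatorname{rk}Y+d+1-\operatorname{rk}L.$$
The function $\operatorname{rk}$ is submodular, since $\operatorname{rk}Z$ is the linear rank of $Z\times\{1\}$. Applying this to $Y\cup L$ and $\Gamma\cup L$ gives
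$$e(Y\cap\Gamma,L)+e(Y,\operatorname{aff}(L\cup\Gamma))\le e(Y,L).\tag{4}$$

**Lemma 15.** *Every configuration $(Y,L,O,U)$ has a replacement that is a union of at most $(d+1)\,e(Y,L)\,h(Y,L)$ pieces. In particular, if a new explanation exists, then some union of at most $2(d+1)^3$ pieces is a new explanation.*

*Proof.* Write $e=e(Y,L)$ and $h=h(Y,L)$. We argue by induction on $h$.

If $e=0$, then $Y\subseteq L$, so the literals of $U$ hold on all of $Y$ and $\emptyset$ is a replacement. Assume that $e\ge1$. Then $Y\ne\emptyset$, $h\ge1$, and one of Lemmas 12–14 applies. If it gives a replacement consisting of one piece, we are done.

Suppose that it gives a reduction $(K_1,Y')$. Then $(Y',L,O\cup K_1,U)$ is a configuration with a smaller value of $h$. Let $K_2$ be the replacement provided by the induction hypothesis. The set $O\cup K_1\cup K_2$ is new and clears $Y'$, so it clears $Y$. The number of pieces in $K_1\cup K_2$ is at most
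$$(d+1)+(d+1)e(h-1)\le(d+1)eh.$$

Otherwise, Lemma 14 gives $K_1$, $U_1$ and $\Gamma$. Let $Y'=Y\cap\Gamma$ and $L'=\operatorname{aff}(L\cup\Gamma)$. By Item 3, $Y'\subsetneq Y$ and $L'\supsetneq L$.

By Item 1, $(Y',L,\,O\cup K_1\cup U_1,\,U)$ is a configuration. Let $K_2$ be the replacement provided by the induction hypothesis. Then $O\cup K_1\cup U_1\cup K_2$ is new and clears $Y'$. By Item 4, it clears $Y$.

By Item 2, $(Y,L',\,O\cup K_1\cup K_2,\,U_1)$ is therefore a configuration. Let $K_3$ be the replacement provided by the induction hypothesis. Then $K_1\cup K_2\cup K_3$ is a replacement for the original configuration. By (4), its number of pieces is at most
$$1+(d+1)\bigl(e(Y',L)+e(Y,L')\bigr)(h-1)\le(d+1)eh.$$

For the last claim, let $U$ be a new explanation. The configuration $(\mathbb R^d,\emptyset,\emptyset,U)$ has $e=d+1$ and $h=2(d+1)$, and its replacements are exactly the new explanations. ∎

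These results lead to the following algorithm.

> **Algorithm 1.** $\mathrm{PRIMES}(S,\mathcal A)$
>
> 1. Compute the table, and let $\mathcal Q=\emptyset$.
> 2. Search for a new explanation $K$ among the unions of at most $2(d+1)^3$ pieces. If there is none, stop.
> 3. Compute a prime explanation $Q$ with $[K]\subseteq[Q]$.
> 4. Output $\overline Q$, add $Q$ to $\mathcal Q$, and return to Step 2.

**Theorem 16.** *Let $S$ be a ground formula and let $\mathcal A$ be a set of $n$ linear literals over $d$ terms. Assume that $X$ is segment-dense, which is the case if $\mathcal T$ is a convex combination. Then Algorithm 1 outputs exactly one clause from each equivalence class of non-tautological prime $(\mathcal T,\mathcal A)$-implicates.*

*All solver calls occur in Step 1. There are at most $(3n+1)(2n+1)^d$ of them, and at most $(2n+1)^d$ involve $S$. After Step 1 and $N$ outputs, the algorithm produces the next output or stops within time $(N+n+1)^{O(d^4)}$.*

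*Proof.* Each output is prime by Propositions 2 and 8. Its region contains that of a new set, so it differs from all earlier regions. When the algorithm stops, there is no new explanation, by Lemma 15. The region of every prime explanation is then contained in some $[Q]$ with $Q\in\mathcal Q$, and is equal to it by maximality.

The calls are counted in Proposition 7. By Proposition 10 there are $(N+n+1)^{O(d)}$ pieces, and hence $(N+n+1)^{O(d^4)}$ candidates in Step 2. Each is tested against the table in time polynomial in $n$, $m$ and $N$. ∎

No output is ever retracted, so backward subsumption is unnecessary. Only completeness depends on segment-density: in any theory, the algorithm outputs pairwise inequivalent prime implicates.

**Remark 17.** If all abducible literals are closed, then the case of Lemma 14 cannot occur, because $R^\circ\subseteq[Q]$ would imply $R\subseteq[Q]$. The inequality in (2) is then strict, so the argument in Case 2 of Lemma 13 leaves no bad point at all. At most $d+1$ pieces of the second kind are needed, and the dependence of the time bound on $N$ drops to $O(N^{d+2})$.

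## 4 On the hardness of generation in non-convex theories

We now show that a single gap suffices to encode propositional satisfiability. The gap separates a region into two layers, and one literal can cut both layers independently.

Let $p,p'$ be a gap for a tuple $t$. Let $\psi$ be a CNF with clauses $1,\dots,\mu$ over variables $1,\dots,\nu$. Encode the two literals of variable $i$ by the numbers $2i$ and $2i+1$, and let $I_c$ be the set of codes in clause $c$. Take fresh constants $s,u_1,u_2,v_1,v_2$, and put $\beta=(\mu+2\nu+1)^2$.

Let $G$ be the following set of non-strict inequalities, where each equation stands for two of them:
$$t=p+s(p'-p),\qquad 0\le s\le1,\qquad 0\le u_1,u_2\le\beta(1-s),\qquad 0\le v_1,v_2\le\beta s.$$
Because of the gap, $[G]$ consists of two layers. *Layer 0* has $s=0$ and $v=0$, and *layer 1* has $s=1$ and $u=0$. In linear integer arithmetic we omit $t$ and take the five constants to be integers, with the same effect.

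For $0\le c\le\mu$, let $z_c$ be the point of layer 0 with $u=(c,c^2)$. For $2\le k\le2\nu+1$, let $w_k$ be the point of layer 1 with $v=(k,k^2)$. Define
$$f_c=u_2-2cu_1+(c^2-1)(1-s),\qquad g_k=v_2-2kv_1+(k^2-1)s.$$
The form $f_c$ vanishes on layer 1, and $g_k$ vanishes on layer 0. Moreover,
$$f_c(z_j)=(j-c)^2-1,\qquad g_k(w_j)=(j-k)^2-1.$$

For $1\le c\le\mu$, the *literals of index $c$* are
$$a_{c,k}:\ f_c+g_k\ge0\quad(k\in I_c),\qquad\quad b_{c,i}:\ f_c+g_{2i}+g_{2i+1}\ge0\quad(1\le i\le\nu).$$
Among $z_0,\dots,z_\mu$, a literal of index $c$ fails exactly at $z_c$. Among the points $w_j$, the literal $a_{c,k}$ fails exactly at $w_k$. The literal $b_{c,i}$ fails at both $w_{2i}$ and $w_{2i+1}$.

The set $\mathcal A$ consists of $G$ and all indexed literals, optionally together with the negations of all these literals. The formula is
$$S=\overline G\ \vee\ \bigvee_{c=1}^{\mu}\bigl(s=0\wedge u_1=c\wedge u_2=c^2\bigr).$$
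The bad points are $z_1,\dots,z_\mu$ and the points outside $[G]$. Call an explanation *revealing* if its region contains $z_0$ and, for each $i$, at least one of $w_{2i}$ and $w_{2i+1}$.

**Lemma 18.** *The CNF $\psi$ is satisfiable iff some prime explanation is revealing.*

*Proof.* Given a satisfying assignment, choose a true literal $k(c)\in I_c$ in each clause. Then $G\cup\{a_{c,k(c)}\mid 1\le c\le\mu\}$ is an explanation. Its region contains $z_0$, and it contains $w_k$ for every false literal $k$. Any prime explanation whose region contains this one is revealing.

Conversely, let $M$ be revealing. For each $c\ge1$, it contains a literal that holds at $z_0$ and fails at $z_c$. Such a literal has index $c$. It cannot be any $b_{c,i}$, so it is some $a_{c,k(c)}$, and $w_{k(c)}\notin[M]$. Hence no two of the literals $k(c)$ are complementary, and making them true satisfies $\psi$. ∎

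**Lemma 19.** *If $\psi$ is unsatisfiable, then there are at most $\nu+|\mathcal A|^2$ prime explanations up to equivalence.*

*Proof.* For each $i$, the set $M_i=G\cup\{b_{c,i}\mid1\le c\le\mu\}$ is an explanation. Let $M$ be any explanation. Then $\emptyset\ne[M]\subseteq[G]$, so $M$ contains no negation of a literal of $G$.

Suppose that $M$ contains $\neg a$, where $a$ has index $c$. The literal $\neg a$ excludes every $z_j$ with $j\ne c$, and $M$ contains some literal $a'$ that fails at $z_c$. Then $G\cup\{\neg a,a'\}$ is an explanation whose region contains $[M]$.

Otherwise, $M$ contains a literal of index $c$ for each $c$. So every $f_c$ is nonnegative on the part of $[M]$ in layer 0. Either one of these literals is some $b_{c,i}$, or they are all of the form $a_{c,k(c)}$. In the latter case, two of the codes $k(c)$ are $2i$ and $2i+1$ for some $i$, because $\psi$ is unsatisfiable. In both cases $g_{2i}+g_{2i+1}\ge0$ on the part of $[M]$ in layer 1. Hence $[M]\subseteq[M_i]$.

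By maximality, the region of a prime explanation is one of the at most $\nu+|\mathcal A|^2$ regions just described. ∎

**Theorem 20.** *Suppose that a tuple $t$ of real terms has a gap in $\mathcal T$. Unless P = NP, there is no output-polynomial algorithm that lists the prime implicates when $S$ and $\mathcal A$ are linear over $t$ and five fresh constants. The same holds in linear integer arithmetic over five constants. In both cases, $\mathcal A$ may be required either to consist of non-strict inequalities or to be closed under negation.*

*Proof.* We use the timing argument of [9]. The instance above is built from $\psi$ in polynomial time. Run the supposed algorithm for the polynomial number of steps that suffices for $\nu+|\mathcal A|^2$ outputs. If it has not stopped, then $\psi$ is satisfiable by Lemma 19. If it has stopped, evaluate the outputs at $z_0$ and at the points $w_k$, and apply Lemma 18. This decides the satisfiability of $\psi$ in polynomial time. ∎

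The theorem also covers nonlinear real arithmetic, where $(0,0)$ and $(1,1)$ form a gap for $t=(x,x\cdot x)$.

A solver that accepts arbitrary formulas could decide $\psi$ directly. To compare the two bounds, we must therefore say which calls are allowed. Call a solver call *local* if it is on $\phi$ or on $S\wedge\phi$, where $\phi$ is a linear formula over the $d$ terms of the abducible literals. All calls of Algorithm 1 are local, and so is any test of $S$ together with a set of hypotheses.

**Theorem 21.** *Let $\mathcal T$ be a combination. Consider the generation of prime implicates for linear abducible literals over at most $d$ terms, with local solver calls at unit cost.*

1. *If $\mathcal T$ is convex, the problem is solvable in incremental polynomial time for every fixed $d$.*
2. *If $\mathcal T$ is not convex, there is a $d$ for which the problem is not solvable in output-polynomial time, unless P = NP.*

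*The conclusion of Item 2 also holds for linear integer arithmetic with $d=5$.*

*Proof.* Item 1 follows from Proposition 5 and Theorem 16.

For Item 2, Proposition 5 provides a gap. In the instances of Theorem 20, the tuple of terms is fixed and $S$ is linear over it. So every local call concerns a linear formula over this fixed tuple, for which $X$ is a fixed Boolean combination of linear equations. Such a call can be answered in polynomial time, by using linear programming to enumerate the polynomially many sign vectors of all the forms involved. Over the integers, Lenstra's algorithm [10] replaces linear programming. The calls can thus be eliminated, and Theorem 20 applies. ∎

Finally, the number of calls involving $S$ must grow as in Theorem 16, even when there is nothing to output.

**Proposition 22.** *Let $n$ be a positive multiple of $2d$. There is a set of $n$ inequalities over $d$ real constants with the following property. Every correct deterministic algorithm that accesses $S$ only through solver calls on formulas $S\wedge\phi$, possibly returning models, makes at least $(n/2d)^d$ such calls when $S=\mathit{true}$.*

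*Proof.* Let $r=n/2d$, and take the literals $x_j\ge k$ and $x_j<k+1$ for $1\le j\le d$ and $1\le k\le r$. They define $r^d$ disjoint unit boxes. If the algorithm stops after fewer than $r^d$ calls, then some box contains none of the returned models. All answers remain correct when $S$ is replaced by the negation of this box. That formula has a non-tautological prime implicate, whereas $\mathit{true}$ has none. ∎

## 5 Conclusion

For linear abducible literals over boundedly many terms, and with local solver calls, convexity determines whether the prime implicates modulo a Nelson–Oppen combination can be generated in output-polynomial time, assuming P ≠ NP. In the convex case they can even be generated on the fly. Convexity thus plays for implicate generation a role similar to the one it has in the combination of decision procedures.

The exponent in Theorem 16 is large, and the algorithm has not been implemented. We do not know whether $O(d^4)$ can be lowered to $O(d)$, or whether the time between two outputs can be made independent of $N$. For integer arithmetic, our results leave open the case of fewer than five constants.
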